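# Hard Thresholding with Overestimated Sparsity: A Sharp Sampling Threshold With and Without Phases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse phase retrieval (PR) solvers such as SPRSF keep the $s$ largest entries after each gradient step. When the true sparsity $k$ is unknown they are run with $s\gg k$, and the available guarantees then need at least order $s\log(n/s)$ Gaussian measurements. This paper finds a smaller, sharp threshold, assuming that $s\le n^{\vartheta}$ with $\vartheta<2/3$ and that $s/k$ outgrows every power of $\log n$. Write
$$m=\nu s+\alpha\, s\,\frac{\log(n/s)}{\log(s/k)},$$
where $\alpha>0$ is fixed, $\nu=1$ for real data and $\nu=2$ for complex data. The threshold is $\alpha=4$. For real linear measurements and $\alpha>4$, iterative hard thresholding with a suitable constant step recovers every $k$-sparse signal from every $s$-sparse start. For $\alpha<4$, no constant step does so. For phaseless measurements, the smoothing function of SPRSF is applied to the residual instead of the modulus. For $\alpha>4$, the resulting method contracts to any fixed $k$-sparse signal in a ball of relative radius $k/s$. For $\alpha<4$, $k\ge2$ and any prescribed radius, there is a signal with very small nonzero entries for which contraction fails at every step size. This lower bound holds for each loss that is the square of a differentiable residual norm lying between the normalized $\ell_1$ and $\ell_2$ norms. All results hold with probability tending to one.

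## 1 Introduction

Sparse phase retrieval asks for a $k$-sparse vector of length $n$, given the moduli of $m$ linear measurements. Many solvers refine an initial guess by alternating a gradient step with hard thresholding. SPARTA [2] does so with a truncated gradient of the amplitude loss. SPRSF, due to Pinilla, Bacca and Arguello [1], replaces truncation by the smoothing function $\varphi_\mu(t)=\sqrt{t^2+\mu^2}$.

The main advantage reported for SPRSF is its tolerance to an unknown sparsity. Its experiments take $k=10$ and $m=n=1000$, with thresholding levels $s$ up to $180$. For the default level $s=\sqrt n$, the sampling complexity quoted in [1] is $\mathcal O(n\log n)$. Its analysis, however, assumes $s=k$. This leaves open how many measurements an overestimate really costs.

Other analyses of the refinement stage [3–6] use restricted isometry or related conditions. At level $s$, they require at least order $s\log(n/s)$ measurements. The same holds for the classical analysis of iterative hard thresholding (IHT) with linear measurements [7]. Cartis and Thompson [8] obtained better sufficient conditions for Gaussian matrices by excluding spurious fixed points.

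On the other hand, Jain, Tewari and Kar [9] showed that IHT converges once $s/k$ exceeds a multiple of the squared restricted condition number. The square is necessary for specially constructed objectives [10, 11]. Shen and Li [12] sharpened the underlying thresholding inequality and raised the question of the largest usable level. These results give no matching lower bound for Gaussian measurements.

This paper shows that, in the regime stated in the abstract, the critical number of measurements is
$$m^*=\nu s+4s\,\frac{\log(n/s)}{\log(s/k)}=o\big(s\log(n/s)\big).$$
It is the threshold for global convergence of real IHT with a constant step (Theorem 3). In PR it is the threshold for local contraction, for the worst $k$-sparse signal and the best loss in a class containing the amplitude loss (Theorems 1 and 2). For $s=\sqrt n$ and bounded $k\ge2$, it is asymptotic to $5\sqrt n$ for real data and $6\sqrt n$ for complex data.

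The positive half of Theorem 3 combines the mechanism of [9] with a restricted singular value bound of the kind studied in [13]. The main contributions are the matching lower bounds and the attainment of the threshold without phases. The lower bounds use planting [14] and the second moment formula for spiked Wishart models [15]. Related computations occur for sparse regression codes [16].

## 2 Sparse Phase Retrieval Problem with Unknown Sparsity

Let $\mathbb F\in\{\mathbb R,\mathbb C\}$ and $\nu=\dim_{\mathbb R}\mathbb F$. The matrix $A$ has independent rows $a_i^H$, with $a_i\sim N(0,I_n)$ in the real case and $a_i\sim\mathcal{CN}(0,I_n)$ in the complex case. The signal $x\in\mathbb F^n$ has support $S$ of size $k\ge1$. The data, the residual and the distance are
$$q=|Ax|,\qquad \rho(z)=|Az|-q,\qquad d_r(z,x)=\min_{c\in\mathbb F,\,|c|=1}\|cz-x\|.$$
The operator $\mathcal H_s$ keeps $s$ entries of largest modulus, breaking ties arbitrarily.

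All results concern $n\to\infty$, with fixed $\vartheta<2/3$ and $\alpha>0$, under the assumptions
$$s\le n^\vartheta,\qquad \frac{\log(s/k)}{\log\log n}\to\infty,\qquad m=\nu s+(\alpha+o(1))\,s\,\frac{\log(n/s)}{\log(s/k)}.\tag{1}$$
Put $\kappa=k/s$ and $L=\log(n/s)$. Since $L\ge\frac12\log(1/\kappa)$, it follows that
$$m-\nu s\asymp m,\qquad m\log\log n=o(sL),\qquad (m-\nu s)\log(1/\kappa)=(\alpha+o(1))sL.\tag{2}$$

The following notation is used. The Euclidean norm is $\|\cdot\|$, and $\langle v,v'\rangle=\operatorname{Re}v^Hv'$. On $\mathbb F^m$, set $\|v\|_{L^p}=(\frac1m\sum|v_i|^p)^{1/p}$ and $\langle\cdot,\cdot\rangle_m=\frac1m\langle\cdot,\cdot\rangle$. Also, $\operatorname{ph}(u)=u/|u|$, with any unimodular value at zero. Constants $c,C$ may depend on the fixed exponents. The relation $X\lesssim Y$ means $X\le(\log n)^CY$. By (1), every fixed positive power of $\kappa$ absorbs such factors. "With high probability" (w.h.p.) means with probability tending to one.

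**Definition 1** (*Admissible norm*). A deterministic norm $\mathcal N$ on $\mathbb R^m$ is admissible if it is differentiable away from zero and
$$\tfrac12\|\rho\|_{L^1}\le\mathcal N(\rho)\le\|\rho\|_{L^2}.$$

Let $w$ be the gradient of $\frac12\mathcal N^2$ at $\rho$, with respect to $\langle\cdot,\cdot\rangle_m$. Homogeneity and the triangle inequality give
$$\langle w,\rho\rangle_m=\mathcal N(\rho)^2,\qquad |\langle w,v\rangle_m|\le\mathcal N(\rho)\mathcal N(v),\qquad \|w\|_{L^2}\le\mathcal N(\rho).\tag{3}$$
The loss $\mathcal L(z)=\frac12\mathcal N(\rho(z))^2$ leads to the thresholded step
$$z^+=\mathcal H_s\big(z-\tau\,\partial\mathcal L(z)\big),\qquad \partial\mathcal L(z)=\tfrac1mA^Hr,\qquad r_i=w_i\operatorname{ph}(a_i^Hz).\tag{4}$$
For $\mathcal N=\|\cdot\|_{L^2}$, this is the step of SPRSF at $\mu=0$, up to a factor two in $\tau$.

## 3 Sparse Phase Retrieval Algorithm

SPRSF applies $\varphi_\mu$ to $|a_i^Hz|$. Here it is applied to the residual, and $\mu$ is determined by the residual itself. Smoothing of intensity residuals was studied in [17]. The resulting step is a smoothed relative of the Polyak step used in [18].

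**Lemma 1.** *For $\rho\ne0$, let $\mu(\rho)$ be the positive solution of*
$$\frac1m\sum_{i=1}^m\varphi_\mu(\rho_i)=2\mu,\tag{5}$$
*and set $\mu(0)=0$. Then $\mu(\cdot)$ is an admissible norm, and $\mu(\rho)\le\|\rho\|_{L^1}$.*

*Proof.* It is the gauge of the smooth symmetric convex body $\{\rho:\frac1m\sum\sqrt{1+\rho_i^2}\le2\}$. The inequalities $|t|\le\varphi_\mu(t)\le|t|+\mu$ give $\|\rho\|_{L^1}\le2\mu\le\|\rho\|_{L^1}+\mu$. ∎

Implicit differentiation of (5) turns (4) into the following method. None of its parameters depends on $k$.

> **Algorithm 1** (Thresholded descent on the smoothed residual)
>
> **Input:** the data, the level $s$ and an $s$-sparse $z^{(0)}$. Set $\tau=(\log n)^{-2}$.
>
> For $t=0,1,\dots$:
> 1. Compute $\rho=\rho(z^{(t)})$, and stop if $\rho=0$. Otherwise solve (5) for $\mu$.
> 2. Set $w_i=\dfrac{\mu\rho_i/\varphi_\mu(\rho_i)}{2-\frac1m\sum_l\mu/\varphi_\mu(\rho_l)}$.
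> 3. Set $z^{(t+1)}=\mathcal H_s\big(z^{(t)}-\frac\tau m\sum_iw_i\operatorname{ph}(a_i^Hz^{(t)})\,a_i\big)$.

### 3.1 Initialization Stage

A starting point can be computed without $k$ by covariance thresholding [19]. Let
$$\lambda_0^2=\frac1m\sum_iq_i^2,\qquad Y=\frac1m\sum_iq_i^2(a_ia_i^H-I).$$
Set to zero the entries of $Y$ of modulus below $\lambda_0^2(\log n)^3/\sqrt m$. Take $z^{(0)}$ to be a leading eigenvector of the result, scaled to norm $\lambda_0$. This stage is used only in Corollary 1.

### 3.2 Thresholded Gradient Stage

When $s\gg k$, thresholding increases the error only slightly. The next lemma is a variant of the bounds in [9, 12].

**Lemma 2.** *Let $T^+$ be the index set kept by $\mathcal H_s(v)$, let $U\supseteq T^+\cup S$, and let $j=|S\setminus T^+|$. Then*
$$\|\mathcal H_s(v)-x\|\le\Big(1+\sqrt{\tfrac{j}{s-k+j}}\Big)\|(v-x)_U\|\le(1+\sqrt\kappa)\|(v-x)_U\|.$$

*Proof.* Write $\mathcal H_s(v)-x=(v-x)_{T^+\cup S}-v_{S\setminus T^+}$. Each of the $j$ entries of $v_{S\setminus T^+}$ is no larger in modulus than any of the $s-k+j$ entries of $v$ on $T^+\setminus S$. On the latter set $v=v-x$. ∎

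### 3.3 Convergence Conditions

**Theorem 1** (*Local error contraction*). *Assume (1), and let $x$ be a deterministic $k$-sparse signal. Fix $0<\alpha_1<\alpha$. Suppose that either*

- *(a) $\alpha_1>4$, or*
- *(b) every nonzero entry of $x$ has modulus at least $\|x\|/\sqrt s$.*

*Then, w.h.p., a step of Algorithm 1 satisfies*
$$d_r(z^+,x)\le\big(1-\kappa^{2/\alpha_1}\big)\,d_r(z,x)$$
*for every $s$-sparse $z$ with $d_r(z,x)\le\kappa^{4/\alpha_1}\|x\|$.*

In case (a), the relative radius is at least $k/s$. Both the radius and the rate deteriorate polynomially in $s/k$.

**Corollary 1.** *Let $s=\lfloor\sqrt n\rfloor$, $k=\lceil n^\gamma\rceil$ and $m=\lceil K\sqrt n\rceil$, with fixed $0\le\gamma<1/4$ and $K>\nu+8/(1-4\gamma)$. For each deterministic $k$-sparse $x$, Algorithm 1 with the initialization of Section 3.1 converges w.h.p. to $x$, up to a global phase.*

Appendix A proves both statements.

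## 4 Limits of Hard Thresholding

The constant $4$ has a simple explanation. The smallest singular value of $A/\sqrt m$ on $s$-sparse vectors is about $\sigma=\kappa^{1/\alpha}$ in the real case. A gradient step is guaranteed to remove only a fraction of about $\sigma^2$ of the error, while thresholding may add a fraction $\sqrt\kappa$. These balance at $\alpha=4$. The next two theorems show that Gaussian measurements realize this worst case.

**Theorem 2** (*Failure below the threshold*). *Assume (1), with $\alpha<4$ and $k\ge2$. There is $\omega=\omega(\alpha)>0$ with the following property. Let $\mathcal N$ be admissible, let $0<\varepsilon\le n^{-4}$ be deterministic, and set*
$$x=e_1+\varepsilon\hat x,\qquad \hat x=\frac{e_2+\dots+e_k}{\sqrt{k-1}}.$$
*Then, w.h.p., both statements below hold.*

1. *There is an $s$-sparse $z^*$ with $0<d_r(z^*,x)\lesssim\varepsilon$ that is a fixed point of (4) for every $0<\tau\le\kappa^{-\omega}$.*
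2. *There is an $s$-sparse $z$ with $d_r(z,x)=\varepsilon$ such that $d_r(z^+,x)\ge2\varepsilon$ for every $\tau>\kappa^{-\omega}$.*

Appendices B and C contain the proof. Since $\varepsilon$ may be arbitrarily small, no choice of admissible loss, step size or radius lowers the constant in Theorem 1(a). By Theorem 1(b), small entries are unavoidable in such an example. Statement 1 also holds for the loss of SPRSF with a constant smoothing parameter $\mu\le\varepsilon$, as noted at the end of Appendix C.

For real linear measurements the threshold is global, and a flat signal is already hard. Here IHT is the iteration
$$z^+=\mathcal H_s\big(z-\tfrac\tau mA^TA(z-x)\big).\tag{6}$$

**Theorem 3** (*Sharp threshold for IHT*). *Assume (1) with $\mathbb F=\mathbb R$.*

1. *Let $4<\alpha_1<\alpha$ and $\tau=(\log n)^{-2}$. W.h.p., $\|z^+-x\|\le(1-\kappa^{2/\alpha_1})\|z-x\|$ for all $k$-sparse $x$ and all $s$-sparse $z$.*
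2. *Let $\alpha<4$ and $x=(e_1+\dots+e_k)/\sqrt k$. W.h.p., for every $\tau>0$ there is an $s$-sparse start from which (6) does not converge to $x$.*

The proof is given in Appendix D.

## 5 Conclusion

Under (1), hard thresholding at an overestimated level needs asymptotically fewer measurements than restricted isometry suggests. The threshold $\nu s+4s\log(n/s)/\log(s/k)$ is sharp for global convergence of real IHT with a constant step. It is also sharp for local contraction in PR over admissible losses, where the smoothing function of SPRSF attains it once it is moved to the residual.

The lower bounds concern the worst starting point. They do not exclude that a particular initialization avoids the spurious fixed points, or that occasional very large steps escape them. The optimal radius in Theorem 1 is not determined here, nor is the lower bound for $s\ge n^{2/3}$.

## Appendix A: Proofs of Theorem 1 and Corollary 1

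**Lemma 3.** *Let $X=(X_1,\dots,X_m)$ consist of independent random linear functionals on a real Euclidean space of dimension at most $D$. Suppose that $X_i(h)$ has density at most $K$ for every unit $h$. For $0<\sigma\le\Lambda$,*
$$\mathbb P\Big(\min_{\|h\|=1}\|X(h)\|_{L^1}<\sigma,\ \max_{\|h\|=1}\|X(h)\|_{L^2}\le\Lambda\Big)\le(3\Lambda/\sigma)^D(4eK\sigma)^m.$$

*Proof.* Take a $(\sigma/\Lambda)$-net of the sphere with at most $(3\Lambda/\sigma)^D$ points. On the event in question, some net point has $\sum|X_i(h)|\le2\sigma m$. For a fixed point, this has probability at most $K^m(4\sigma m)^m/m!$. ∎

Multiplying each $a_i$ by a unimodular scalar does not affect (4). In this appendix, assume that $\|x\|=1$ and normalize the rows so that $Ax=q$.

**Lemma 4.** *Fix $0<\alpha'<\alpha$, and put $\sigma=\kappa^{1/\alpha'}$ and $\beta=C\log n$. W.h.p.:*

1. *$\|Ah\|_{L^2}^2\le\beta\|h\|^2$ for all $3s$-sparse $h$.*
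2. *$\|\operatorname{Re}Ah\|_{L^1}\ge\sigma\|h\|$ for all $(s+k)$-sparse $h$ with $x^Hh\in\mathbb R$.*

*Proof.* The first claim follows from concentration of the Gaussian operator norm and a union bound over supports.

For the second, let $h$ be a unit vector with $t=x^Hh$ real. Then $\operatorname{Re}(Ah)_i$ is $tq_i$ plus an independent $N(0,(1-t^2)/\nu)$ variable, so its density is bounded by a universal constant. Apply Lemma 3 on each support, with $D=\nu(s+k)$ and $\Lambda=\sqrt\beta$. By (2), the logarithm of the union bound is at most
$$(1+o(1))sL+O(m\log\log n)-(m-\nu s-\nu k)\log(1/\sigma)=\big(1-\alpha/\alpha'+o(1)\big)sL.$$
This tends to $-\infty$. ∎

**Proof of Theorem 1.** Apply Lemma 4 with $\alpha_1<\alpha'<\alpha$. Since $\mathbb Eq_1^{-2/3}<\infty$, also $\frac1m\sum q_i^{-2/3}\le C$ w.h.p. Rotate $z$ so that $h=z-x$ has norm $d_r(z,x)$. Then $x^Hh$ is real.

Put $v=Ah$, and let $\phi_i$ be the argument of $\operatorname{ph}(q_i+v_i)$. Define
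$$D_i=q_i(1-\cos\phi_i),\qquad D_i'=|q_i+v_i|(1-\cos\phi_i).$$
Then
$$\rho_i=\operatorname{Re}v_i+D_i',\qquad \operatorname{Re}\big(\overline{\operatorname{ph}(q_i+v_i)}\,v_i\big)=\rho_i+D_i.\tag{7}$$
Since $|\rho_i|\le|v_i|$, both $D_i$ and $D_i'$ lie in $[0,2|v_i|]$. The cosine rule gives $D_i'\le|v_i|^2/(2q_i)$. If $|q_i+v_i|\ge q_i/2$, then $D_i\le2D_i'$. Otherwise $|v_i|\ge q_i/2$. In both cases,
$$D_i,\,D_i'\le4\min\{|v_i|,\,|v_i|^2/q_i\}\le4|v_i|^{5/4}q_i^{-1/4}.$$
Hölder's inequality with exponents $8/5$ and $8/3$ yields
$$\|D\|_{L^1}+\|D'\|_{L^1}\le C\|v\|_{L^2}^{5/4}\lesssim\kappa^{1/\alpha_1}\|h\|.$$
The left side is therefore $o(\sigma)\|h\|$.

Write $\mu=\mu(\rho)$. Lemmas 1 and 4 and the first identity in (7) give $\mu\ge\sigma\|h\|/3$. The second identity and (3) give
$$\langle\partial\mathcal L,h\rangle=\langle w,\rho+D\rangle_m\ge\mu^2-\mu\|D\|_{L^1}\ge\tfrac34\mu^2.$$
Let $U=S\cup\operatorname{supp}z\cup T^+$. Lemma 4 and (3) imply $\|(\partial\mathcal L)_U\|^2\le\beta\mu^2$. Since $\tau\beta\le1/2$ for large $n$,
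$$\|(h-\tau\partial\mathcal L)_U\|^2\le\|h\|^2-\tau\mu^2\le(1-\tau\sigma^2/9)\|h\|^2.\tag{8}$$

In case (a), the factor in Lemma 2 is at most $1+\sqrt\kappa\le1+\kappa^{2/\alpha_1}$. In case (b), Lemma 2 and (8) first give $j/s\le\|z^+-x\|^2\le4\|h\|^2$. The factor is then at most $1+3\|h\|\le1+\kappa^{2/\alpha_1}$. Since $\kappa^{2/\alpha_1}=o(\tau\sigma^2)$, the theorem follows from (8). ∎

**Proof of Corollary 1.** One has $\mathbb EY=(2/\nu)xx^H$. The entries of $Y$, and $\lambda_0^2$, are Gaussian polynomials of degree at most four and variance $O(1/m)$. By hypercontractivity, w.h.p. they all lie within $C(\log n)^2/\sqrt m$ of their means.

The thresholded matrix is therefore supported on $S\times S$, and its Frobenius distance to $\mathbb EY$ is $\lesssim k/\sqrt m$. Thus $z^{(0)}$ is $k$-sparse, and the Davis–Kahan theorem gives $d_r(z^{(0)},x)\lesssim n^{\gamma-1/4}$.

Assumption (1) holds with $\alpha=(K-\nu)(1-2\gamma)>4$. Moreover, $\kappa^{4/\alpha}\asymp n^{-2/(K-\nu)}$ and $2/(K-\nu)<1/4-\gamma$. Hence Theorem 1(a) applies, with $\alpha_1$ close to $\alpha$. ∎

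## Appendix B: Planting a Sparse Near-Null Vector

Regard $\mathbb F^{S^c}$ as a real Euclidean space. Let $\ell\in\{s-1,s\}$, and fix $\ell$ disjoint blocks in $S^c$, each of size $M=\lfloor(n-k)/\ell\rfloor$. Form $T$ by choosing one index uniformly and independently from each block.

Given unimodular numbers $\psi_j$, put $v_j=\psi_jc_j$ on $T$ and $v_j=0$ elsewhere. The $c_j$ are independent and uniform on $\{c\in\mathbb F:|c-1|\le1/2\}$. The unit vector $u=v/\|v\|$ satisfies
$$\frac1{3\sqrt\ell}\le|u_j|\le\frac3{\sqrt\ell}\qquad(j\in T).\tag{9}$$
Below, $uu^T$ denotes the real orthogonal projection onto $\mathbb Ru$.

**Lemma 5.** *Fix $\alpha'>\alpha$ and put $\sigma=\kappa^{1/\alpha'}$. Let $G$ be a real standard Gaussian matrix of size $m\times\nu(n-k)$, independent of $u$. The total variation distance between the laws of $G$ and $G(I-(1-\sigma)uu^T)$ tends to zero, uniformly in $(\psi_j)$.*

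*Proof.* Given $u$, the modified rows have covariance $I-(1-\sigma^2)uu^T$. Let $(T',u')$ be an independent copy of $(T,u)$, and put $Q=\langle u,u'\rangle$. A Gaussian integral, as in [15], gives the $\chi^2$ divergence:
$$1+\chi^2=\mathbb E\big(1-(1-\sigma^2)^2Q^2\big)^{-m/2}\le\mathbb E\max\{\sigma^2,1-Q^2\}^{-m/2}.\tag{10}$$
It suffices to bound the right side by $1+o(1)$. The overlap $J=|T\cap T'|$ is binomial with parameters $\ell$ and $1/M$, and $|Q|\le9J/\ell$. Fix $\eta>0$ with $1-9\eta>\alpha/\alpha'$.

*The region $|Q|\le1-\eta$.* Here the integrand is at most $\exp(CmJ^2/\ell^2)$. Since $\vartheta<2/3$, there is a fixed $\epsilon_0>0$ with $mM^{2\epsilon_0-2}\to0$. So the integrand is at most $1+o(1)$ when $J\le\ell M^{\epsilon_0-1}$. For larger $j\le\ell$,
$$\mathbb P(J=j)\le\Big(\frac{e\ell}{Mj}\Big)^j\le(eM^{-\epsilon_0})^j,\qquad e^{Cmj^2/\ell^2}\le\big(e^{Cm/\ell}\big)^j.$$
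Since $m/\ell=o(\log M)$, these values of $j$ contribute $o(1)$ in total.

*The region $|Q|>1-\eta$.* Here $\min\|u\pm u'\|^2<2\eta$, so (9) forces $J\ge(1-9\eta)\ell$. This overlap has probability at most $2^\ell M^{-(1-9\eta)\ell}$.

Condition on $T,T',u'$, and let $0<t\le2$. If $1-Q^2\le t^2$, then $v$ lies within $2t\sqrt\ell$ of a fixed segment in $\mathbb F^T$ of length at most $3\sqrt\ell$. This neighborhood is covered by $C/t$ balls of radius $3t\sqrt\ell$. Each ball has volume at most $(Ct)^{\nu\ell}$, and $v$ has density at most $2^\ell$. Hence
$$\mathbb P(1-Q^2\le t^2\mid T,T',u')\le C^\ell t^{\nu\ell-1}.$$
Summing over the scales $t=2^i\sigma$ bounds the conditional expectation of the integrand in (10) by $C^m\sigma^{-(m-\nu\ell+1)}$. By (2), this region contributes at most
$$\exp\Big(\big(\alpha/\alpha'-(1-9\eta)+o(1)\big)sL\Big)\to0.\qquad∎$$

## Appendix C: Proof of Theorem 2

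Fix $\max\{\alpha,2\}<\alpha'<4$, and put $\sigma=\kappa^{1/\alpha'}$ and $\ell=s-1$. Normalize the rows so that $p=Ae_1$ has nonnegative entries. The other columns remain standard Gaussian and independent of $p$. Set
$$f=A\hat x,\qquad y=\operatorname{Re}f,\qquad b=y/\|y\|,$$
so that $q=|p+\varepsilon f|$. All estimates below hold w.h.p.

**Step 1: the planted model.** The real matrix $B$ of the map $v\mapsto\sqrt\nu\operatorname{Re}Av$ on $\mathbb F^{S^c}$ is standard Gaussian, and it determines $A_{S^c}$. It can be generated as $b\xi^T+(I-bb^T)G$. Here $\xi$ and $G$ have independent standard normal real coordinates and are independent of $A_S$.

Apply Lemma 5 conditionally on $(A_S,\xi)$, with $\psi_j=\operatorname{ph}(\xi_j)$. Statement 1 is a property of $A$ alone, so it suffices to prove it when
$$B=b\xi^T+(I-bb^T)\,G\,\big(I-(1-\sigma)uu^T\big).\tag{11}$$
The set $T$ is independent of $\xi$. The law of large numbers and Gaussian tails give
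$$\langle\xi,u\rangle\asymp\|\xi_T\|\asymp\sqrt s,\qquad|\xi_T^Hu|\le(1-c)\|\xi_T\|,\qquad\|\xi_T\|_\infty\lesssim1.\tag{12}$$
Put $\lambda=\sqrt\nu\|y\|/\langle\xi,u\rangle$. Then $\lambda\asymp\sqrt{m/s}$, so $c\le\lambda\lesssim1$. By (11),
$$\|\lambda\operatorname{Re}Au-y\|_{L^2}\lesssim\sigma.\tag{13}$$
Thus the $\ell$ false coordinates imitate the measurements of $\hat x$.

**Step 2: stability on the false support.** Let $V=\mathbb Re_1\oplus\mathbb F^T$. The claim is that
$$\|Ad\|_{L^2}\le C\|d\|,\qquad \|d\|\lesssim\|\operatorname{Re}Ad\|_{L^1}\qquad(d\in V).\tag{14}$$
The first bound follows from $\|p\|+\|\xi_T\|+\|G_T\|\le C\sqrt m$.

For the second, write $d=d_1e_1+\zeta u+d'$, with $\zeta$ real and $d'\in\mathbb F^T$ satisfying $\langle d',u\rangle=0$. By (11),
$$\operatorname{Re}Ad=d_1p+\zeta'y+Gd'/\sqrt\nu+R,\qquad\|R\|_{L^2}\le C\sigma|\zeta|,$$
where
$$\zeta'=\frac\zeta\lambda+\frac{\langle\xi-G^Tb,d'\rangle}{\sqrt\nu\|y\|}.$$
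The last fraction is at most $C\|d'\|$ in modulus, so $\|d\|\lesssim\|(d_1,\zeta',d')\|$.

Given $(T,u)$, apply Lemma 3 to the map $(d_1,\zeta',d')\mapsto d_1p+\zeta'y+Gd'/\sqrt\nu$. Its dimension is at most $\nu s\le(1-c)m$, and $K,\Lambda$ can be taken constant. Hence the $L^1$ norm of the image is at least $c\|(d_1,\zeta',d')\|$. The term $R$ is negligible, which proves (14).

**Step 3: a stationary point.** Put $z^0=e_1+\varepsilon\lambda u$. Consider the points $z=z^0+d$ with $d\in V$ and $\|d\|\le\varepsilon$. One has
$$\min_ip_i\ge m^{-2},\qquad\|f\|_\infty\lesssim1,\qquad\|A(z-e_1)\|_\infty\lesssim\varepsilon\sqrt m,\qquad\varepsilon m^3\le\sigma.$$
In particular, no $a_i^Hz$ vanishes. Apply the inequality $0\le|p_i+v|-p_i-\operatorname{Re}v\le|v|^2/(2p_i)$ to both $|Az|$ and $q$. Together with (13), these bounds give, uniformly in $d$,
$$\|\rho(z)-\operatorname{Re}Ad\|_{L^2}\lesssim\sigma\varepsilon,\qquad\max_i|\operatorname{ph}(a_i^Hz)-1|\lesssim\sigma.\tag{15}$$

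Let $z^*=z^0+d^*$ minimize $\mathcal L$ on this compact set. Comparison with $z^0$ gives $\mathcal N(\rho(z^*))\lesssim\sigma\varepsilon$. Let $w,r$ be the vectors in (4) at $z^*$. Admissibility, (3), (14) and (15) imply
$$\|d^*\|\lesssim\sigma\varepsilon,\qquad\|r\|_{L^2}=\|w\|_{L^2}\lesssim\sigma\varepsilon.\tag{16}$$
So the minimizer is interior, and $\partial\mathcal L(z^*)$ is orthogonal to $V$. In the complex case it is also orthogonal to $\sqrt{-1}\,z^*$, by phase invariance. Since $z_1^*$ is real and nonzero, the gradient vanishes on $\{1\}\cup T$.

**Step 4: the entries of $z^*$ are large.** Condition on $(A_S,\xi_T,T,u)$. Let $W$ be an independent Haar-distributed $\mathbb F$-unitary map of $\mathbb F^T$ that fixes $u$ and $\xi_T$. Extend it by the identity on the other coordinates. By (11), $A_TW$ has the same law for every value of $W$, so it is independent of $W$.

Select a minimizer $\tilde z$ of the problem in Step 3 for the matrix $A_TW$, as a measurable function of $(p,q,z^0,A_TW)$. Then $z^*=W\tilde z$ is a minimizer for $A_T$, and this choice is used from now on.

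The component of $d_T^*$ orthogonal to $\operatorname{span}_{\mathbb F}(u,\xi_T)$ has a uniformly random direction in a space of dimension $\ell-2$. Its entries are therefore $\lesssim\|d^*\|/\sqrt s$. By (9) and (12), the component inside the span obeys the same bound. Hence $\|d_T^*\|_\infty\lesssim\sigma\varepsilon/\sqrt s$, and
$$\min_{j\in\{1\}\cup T}|z_j^*|\ge c\,\varepsilon/\sqrt s.\tag{17}$$

**Step 5: the gradient off the support is small.** The vector $r$ is determined by
$$p,\quad y,\quad(|\operatorname{Im}f_i|)_i,\quad T,\quad u,\quad\xi_T,\quad G_T,\quad W.$$
Conditionally on these variables, three facts hold.

- The columns $Ae_j$ with $j\notin S\cup T$ are standard Gaussian.
- For $2\le j\le k$, the vector $Ae_j-\hat x_jf$ has independent centered Gaussian entries of variance at most one.
- In the complex case, the signs of the $\operatorname{Im}f_i$ are independent and uniform.

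Gaussian tails and Hoeffding's inequality give, for all $j\notin\{1\}\cup T$,
$$\Big|\partial\mathcal L(z^*)_j-\hat x_j\,\frac{y^Tr}m\Big|\lesssim\frac{\|r\|_{L^2}}{\sqrt m}\lesssim\frac{\sigma\varepsilon}{\sqrt s}.$$

It remains to bound $y^Tr$. Stationarity gives $\langle Au,r\rangle_m=0$. By (15) and (16), $\|r-w\|_{L^2}\lesssim\sigma^2\varepsilon$, so $|\langle\operatorname{Re}Au,w\rangle_m|\lesssim\sigma^2\varepsilon$. Now (13) gives $|\langle y,w\rangle_m|\lesssim\sigma^2\varepsilon$, and thus $|y^Tr|/m\lesssim\sigma^2\varepsilon$. Therefore
$$\|\partial\mathcal L(z^*)\|_\infty\lesssim\Big(\frac{\sigma^2}{\sqrt\kappa}+\sigma\Big)\frac\varepsilon{\sqrt s}\le2\kappa^{2\omega}\frac\varepsilon{\sqrt s},\qquad\omega:=\frac1{\alpha'}-\frac14>0.\tag{18}$$

The set $\{1\}\cup T$ has exactly $s$ elements. For $\tau\le\kappa^{-\omega}$, (17) and (18) show that thresholding selects this set. The gradient vanishes on it, so $z^*$ is a fixed point. Its support misses $\{2,\dots,k\}$, so $\varepsilon\le d_r(z^*,x)\lesssim\varepsilon$. This proves statement 1.

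**Step 6: large steps.** Return to the Gaussian model and take $z=x+\varepsilon e_n$. The linearization of Step 3 gives $\rho(z)=\varepsilon\operatorname{Re}Ae_n+o(\varepsilon)$ entrywise. Hence $\|\rho\|_{L^1}\asymp\|\rho\|_{L^2}\asymp\varepsilon$, and (3) gives
$$\|r\|_{L^2}\ge\mathcal N(\rho)^2/\|\rho\|_{L^2}\ge c\varepsilon.$$
Fix a set $J$ of $s-k$ indices outside $S\cup\{n\}$. Its columns are independent of $r$, so $\|(\partial\mathcal L)_J\|\ge c\varepsilon\sqrt{s/m}$. Thresholding keeps at least the $s-k$ largest entries outside $S$. Thus, for every $\tau>\kappa^{-\omega}$,
$$d_r(z^+,x)\ge\tau\|(\partial\mathcal L)_J\|\ge2\varepsilon.\qquad∎$$

*Remark.* For the SPRSF loss with a constant $\mu\le\varepsilon$, take $\mathcal N=\|\cdot\|_{L^2}$. Replace $|a_i^Hz|$ by $\varphi_\mu(|a_i^Hz|)$ and $\operatorname{ph}(a_i^Hz)$ by $a_i^Hz/\varphi_\mu(|a_i^Hz|)$. Both bounds in (15) remain valid, and $\|r\|_{L^2}\le\|w\|_{L^2}$. So Steps 3–5 apply to this loss as well.

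## Appendix D: Proof of Theorem 3

**Statement 1.** Take $\alpha_1<\alpha'<\alpha$. Over $\mathbb R$, the conclusions of Lemma 4 do not depend on $x$. With $h=z-x$ and $U=S\cup\operatorname{supp}z\cup T^+$,
$$\big\|\big(h-\tfrac\tau mA^TAh\big)_U\big\|^2\le\|h\|^2-(2\tau-\tau^2\beta)\|Ah\|_{L^2}^2\le(1-\tau\sigma^2)\|h\|^2.$$
Lemma 2 finishes the proof, since $\sqrt\kappa\le\kappa^{2/\alpha_1}=o(\tau\sigma^2)$.

**Statement 2, for $\tau\le\kappa^{-\omega}$.** Take $\sigma$ and $\omega$ as in Appendix C. Use the planted model (11) with $\ell=s$ and $y=Ax$. Steps 1 and 2, with $e_1$ and $p$ omitted, give (12)–(14) for $V=\mathbb R^T$.

Let $z^*$ be the least-squares fit of $y$ on $T$, and put $r=Az^*-y$. By (13) and (14), $\|r\|_{L^2}\lesssim\sigma$ and $\|z^*-\lambda u\|\lesssim\sigma$. The rotation argument of Step 4 gives $\min_{j\in T}|z_j^*|\ge c/\sqrt s$.

The normal equations give $A_T^Tr=0$ and $|y^Tr|/m=\|r\|_{L^2}^2\lesssim\sigma^2$. Conditionally on $(T,y,A_T)$, each vector $Ae_j-x_jy$ with $j\notin T$ has independent centered Gaussian entries of variance at most one. Hence
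$$\big\|\tfrac1mA^Tr\big\|_\infty\lesssim\frac{\sigma^2}{\sqrt k}+\frac\sigma{\sqrt s}\le\frac{2\kappa^{2\omega}}{\sqrt s}.$$
So $z^*$ is a fixed point for all $\tau\le\kappa^{-\omega}$, and its support is disjoint from $S$. Lemma 5 transfers this conclusion to the Gaussian model.

**Statement 2, for $\tau>\kappa^{-\omega}$.** Write (6) as $z^+=\mathcal H_s(Pz+g)$, where $P=I-\frac\tau mA^TA$ is symmetric and $g=\frac\tau mA^TAx$. Considering the entries $2,\dots,s+1$ of $Pe_1$ shows that, w.h.p. and for all these $\tau$,
$$\|\mathcal H_s(Pe_1)\|\ge c\tau\sqrt{s/m}\ge4.$$
Start from $z^{(0)}=N_0e_1$ with $N_0>3\|g\|$, and put $N_t=\|z^{(t)}\|$. Then $N_1\ge4N_0-\|g\|\ge3N_0$. By the symmetry of $P$ and the $s$-sparsity of $z^{(t)}$,
$$N_{t+1}^2=\langle Pz^{(t+1)}+g,z^{(t)}\rangle+\langle g,z^{(t+1)}-z^{(t)}\rangle\le N_{t+2}N_t+\|g\|(N_t+N_{t+1}).$$
Therefore
$$\frac{N_{t+2}}{N_{t+1}}\ge\frac{N_{t+1}}{N_t}-\|g\|\Big(\frac1{N_t}+\frac1{N_{t+1}}\Big).$$
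As long as the ratios are at least $2$, the subtracted terms sum to at most $3\|g\|/N_0<1$. The first ratio is at least $3$, so by induction every ratio is at least $2$. The iterates diverge. ∎
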